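\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Membership Inference Vulnerability via Four Attacks and One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bentley, Gibney, Hoppenworth, and Jha determined the best accuracy available to a membership inference attack (MIA) that knows a model, its training and testing accuracies, and the fraction of the data used for training. We prove their theorem in full with no case analysis. Only four attacks matter, and the claimed optimum is the best accuracy among three of them. The fourth is ruled out by an inequality that the theorem already asks us to prove. The argument covers every training proportion and allows randomized attackers who inspect the whole model and data set.
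\end{abstract}

A classifier tends to be right more often on its training records than on other records. Anyone who can query it can therefore learn something about which records were used, and for medical or financial data this fact may itself be sensitive. It is useful to know exactly how much the gap between the two accuracies gives away.

In membership inference, an attacker is shown a labeled point and must say whether it belongs to the training set. Suppose that a fraction $q$ of the data was used for training, and that the model has training accuracy $p_0$ and testing accuracy $p_1\le p_0$. \citet{bentley} showed that the best accuracy an attacker can derive from this information is
\[
V(q,p_0,p_1)=\max\{q,\;1-q,\;qp_0+(1-q)(1-p_1)\},
\]
and that their Bayesian Take-the-Typical Attack (BTTA) attains it. Their proof divides the parameters into four regions, shows that one is empty, and works out which term of the maximum is largest in each of the others. We show that none of these steps is needed.

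\subsection{Related Work}

Membership inference against machine learning models was brought to prominence by the shadow model attack of \citet{shokri}. \citet{yeom} studied what is now called the \emph{gap attack}, which reports exactly the correctly classified points as members, and showed that its advantage equals the generalization gap. Its accuracy $qp_0+(1-q)(1-p_1)$ for general $q$ appears in \citet{sablayrolles}. \citet{delgrosso} give lower bounds on attack accuracy in terms of the gap for more general losses.

A second line of work bounds attacks from above through the \emph{Bayes classifier}. Apart from the original proof, the closest result is that of \citet{kulynych}. They apply the total variation formula for the Bayes error to show that an attacker who sees only whether the prediction is correct has optimal advantage $|p_0-p_1|$. This settles the case $q=1/2$ for such attackers. \citet{aubinais} allow any prior and express the optimal accuracy through an $f$-divergence, which must still be evaluated and simplified to reach $V$.

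Our ingredients are old. Lemma~\ref{lem:four} combines the textbook argument that the Bayes classifier is optimal \citep[Chapter~2]{devroye} with standard averaging over symmetric instances. The estimate in (\ref{eq:key}) is the closing step of the proof of Bentley et al. Our contribution is to observe that, once the four attacks are listed, this estimate also does the work of their entire case analysis.

\subsection{Results}

Theorems~\ref{thm:optimal}, \ref{thm:main}, and~\ref{thm:cat} are the three theorems of \citet{bentley}, with the same numbering. Theorem~\ref{thm:main} is the main one. It gives the value $V$, a lower bound on $V$ in terms of the generalization gap, and the fact that no attack does better. Its proof consists of the list (\ref{eq:four}), Lemma~\ref{lem:four}, and the single line (\ref{eq:key}). The other two theorems, on the optimality of BTTA and of its categorical version, take a few more lines each. No proof relies on an outside result.

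\section{Background}

\subsection{Attack Setting}

A finite, nonempty data set $D$ of labeled points $z=(x,y)$ is split into a training set $D^{train}$ and a testing set $D^{test}$. The attacker receives $D$, the target model $M$, and the numbers $q,p_0,p_1$, but not the split. It may compute without limit and toss coins. We identify its output with the set $S\subseteq D$ of points it reports as members.

\subsection{Assessment of an Attack}

As in the original paper, the point to be tested is uniform on $D$, so the \emph{accuracy} of $S$ is the fraction of $D$ on which its report is right.

Optimality needs a convention, since against a single fixed split the attack with that split built in is always right; \citet{aubinais} note the same degeneracy. Call $T\subseteq D$ \emph{consistent} if taking $T$ as the training set gives $M$ the stated values of $q,p_0,p_1$. The attacker's input is identical for all consistent sets. Its \emph{expected accuracy} is the average over its coins and over a uniformly random consistent set. The remark after Theorem~\ref{thm:main} shows that two other natural conventions give the same value.

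\section{Four Attacks Suffice}

We use the following notation.
\begin{itemize}
\item $A=\{(x,y)\in D: M(x)=y\}$ is the set of correctly classified points, and $B=D\setminus A$.
\item $q=|D^{train}|/|D|$ is the training proportion.\footnote{Theorem 2 of \citet{bentley} prints this ratio as $|A|/|\mathcal D|$. Its wording and its proof both refer to the training proportion.}
\item $p_0$ and $p_1$ are the fractions of $D^{train}$ and of $D^{test}$ that lie in $A$. If one of these two sets is empty, we define its fraction by $p_0=p_1$.
\item $a(S)$ is the expected accuracy of reporting the set $S$.
\end{itemize}
A set is thus consistent exactly when it has as many points in $A$, and as many in $B$, as $D^{train}$ has.

Reporting $D$ is right on the training points, and reporting $A$ is right on the correctly classified training points and the misclassified testing points. Complementing a set reverses every report. Writing $c=qp_0+(1-q)(1-p_1)$, we obtain
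\begin{equation}\label{eq:four}
a(D)=q,\qquad a(\emptyset)=1-q,\qquad a(A)=c,\qquad a(B)=1-c.
\end{equation}
These four sets have these same accuracies against each individual consistent set, including $D^{train}$.

\begin{lemma}\label{lem:four}
No attack has expected accuracy above the largest of the four numbers in (\ref{eq:four}).
\end{lemma}

\begin{proof}
A randomized attack is an average of fixed sets, so it is enough to maximize $a(S)$. Let $T$ be a uniformly random consistent set. Adding a new point $z$ to $S$ changes $a(S)$ by
\[
\frac{P(z\in T)-P(z\notin T)}{|D|},
\]
whatever else $S$ contains. This amount is the same for all $z\in A$, because swapping two points of $A$ preserves consistency. It is therefore optimal to take all of $A$ or none of it, and likewise for $B$.
\end{proof}

Algorithm~\ref{alg:btta} restates BTTA in this language.

\begin{algorithm}[ht]
\caption{BTTA of \citet{bentley}, written as a choice of set}
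\label{alg:btta}
\begin{algorithmic}
\STATE $S\leftarrow\emptyset$
\STATE \textbf{if} $qp_0\ge(1-q)p_1$ \textbf{then} add $A$ to $S$
\STATE \textbf{if} $q(1-p_0)\ge(1-q)(1-p_1)$ \textbf{then} add $B$ to $S$
\STATE report $S$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:optimal}
No attack has higher expected accuracy than BTTA.
\end{theorem}

\begin{proof}
By (\ref{eq:four}), adding $A$ to $\emptyset$ or to $B$ gains $qp_0-(1-q)p_1$, and adding $B$ to $\emptyset$ or to $A$ gains $q(1-p_0)-(1-q)(1-p_1)$. BTTA takes exactly the nonnegative gains, so it reports a best one of the four sets. Now apply Lemma~\ref{lem:four}.
\end{proof}

\subsection{Metrics -- The Exact Value of MIA Vulnerability}

It remains to discard the fourth number in (\ref{eq:four}) and to bring in the generalization gap. One line does both.

\begin{theorem}\label{thm:main}
Let $g=p_0-p_1\ge0$. There is a deterministic black box attack whose accuracy is
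\begin{align*}
V(q,p_0,p_1)&=\max\{q,\;1-q,\;qp_0+(1-q)(1-p_1)\}\\
&\ge\max\{q,\;1-q,\;\min\{q,1-q\}(1+g)\}\;\ge\;\tfrac12,
\end{align*}
and no attack has higher expected accuracy.
\end{theorem}

\begin{proof}
Put $m=\min\{q,1-q\}$. Since $p_0$, $1-p_1$, and $g$ are nonnegative,
\begin{equation}\label{eq:key}
c=qp_0+(1-q)(1-p_1)\;\ge\;m(p_0+1-p_1)=m(1+g)\;\ge\;m.
\end{equation}
Hence $1-c\le1-m=\max\{q,1-q\}$, and the largest number in (\ref{eq:four}) is $\max\{q,1-q,c\}=V$. Reporting the best of $D$, $\emptyset$, and $A$ attains it with at most one query per point, and by Lemma~\ref{lem:four} no attack exceeds it. The first inequality in the statement is contained in (\ref{eq:key}), and the second holds because $q$ and $1-q$ sum to $1$.
\end{proof}

\noindent\textbf{Remark.} The value $V$ does not depend on our convention for optimality.
\begin{itemize}
\item Suppose an attack is judged by its worst consistent training set. Its score is then at most its expected accuracy, while the four scores in (\ref{eq:four}) are unchanged. The optimum is again $V$.
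\item Suppose the report on $z$ may depend on $z$ only through whether $M(x)=y$. This is the class of attacks treated by the proof of \citet{bentley} and by the result of \citet{kulynych} quoted above. Once its coins are fixed, such an attack \emph{is} one of $D,\emptyset,A,B$. Even Lemma~\ref{lem:four} is then unnecessary: (\ref{eq:four}) and (\ref{eq:key}) are the whole proof, for each fixed split. This version holds for any distribution of $z$, with $q,p_0,p_1$ read as probabilities.
\end{itemize}
As in the original theorem, the upper bound does not apply to attackers who know more about how training shapes the model. They can do better, even from predicted labels alone \citep{choquette}.

\subsection{Comparison to Earlier Proofs}

Table~\ref{table:compare} shows what becomes of each step of the original argument. The deleted steps all serve to decide which attack wins for which parameters. The theorem asks only for the winning accuracy, and a maximum can be written down without knowing where it is attained.

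\begin{table}[ht]
\centering
\small
\begin{tabular}{ll}
\toprule
Step in \citet{bentley} & Here\\
\midrule
Two posterior computations and pointwise optimality (Lemma 1, Theorem 1) & Lemma~\ref{lem:four}\\
Accuracy of BTTA in each region & List (\ref{eq:four})\\
The fourth region is empty, in two subcases (Lemma 2) & Not needed\\
BTTA is as good as a constant guess, in three cases (Lemma 3) & Not needed\\
Two systems of inequalities, left to the reader to solve (Theorem 2) & Not needed\\
The estimate $c\ge m(1+g)$ (Theorem 2) & Line (\ref{eq:key})\\
\bottomrule
\end{tabular}
\caption{The steps leading to Theorem~\ref{thm:main} in the two proofs.}
\label{table:compare}
\end{table}

The route through divergences \citep{kulynych,aubinais} starts from a general formula for the optimal accuracy. Specialized to an attacker who sees only whether $M(x)=y$, that formula amounts to
\[
\max\{qp_0,\,(1-q)p_1\}+\max\{q(1-p_0),\,(1-q)(1-p_1)\}.
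\]
To obtain Theorem~\ref{thm:main} in this way one must establish the formula, specialize it, reduce the result to $V$, and prove the gap estimate. For the same attackers, our proof lists four accuracies and then needs only the last of these steps.

\section{Expanding the Proof to Categories}

Suppose the attacker also knows a partition of $D$ into nonempty categories $D_1,\dots,D_k$. For each category it is given the training proportion $q_i$ and the accuracies $p_i^{train}\ge p_i^{test}$. Put $d_i=|D_i|/|D|$. A set is now consistent if it reproduces these numbers in every category. The categorical attack (CBTTA) of \citet{bentley} runs BTTA separately in each $D_i$.

\begin{theorem}\label{thm:cat}
CBTTA has accuracy $\sum_{i=1}^k d_i\,V(q_i,p_i^{train},p_i^{test})$, and no attack with the same information has higher expected accuracy.
\end{theorem}

\begin{proof}
Consistency constrains each category separately, so a uniformly random consistent set meets $D_i$ in a uniformly random consistent subset of $D_i$. Thus $a(S)=\sum_i d_i\,a_i(S\cap D_i)$, where $a_i$ is expected accuracy within $D_i$. By Theorems~\ref{thm:optimal} and~\ref{thm:main}, the maximum of $a_i$ is $V(q_i,p_i^{train},p_i^{test})$, and BTTA attains it against every consistent subset. Summing over $i$, and averaging over the coins of a randomized attack, proves both claims.
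\end{proof}

\section{Conclusion}

An attacker who knows only the model, the data, and $q,p_0,p_1$ can do no better than to report everything, nothing, the correctly classified points, or the misclassified points. When the generalization gap is nonnegative, the third choice is at least as good as the worse constant guess. Its complement is therefore at most as good as the better one. This leaves three numbers, and their maximum is the value found by Bentley, Gibney, Hoppenworth, and Jha.

\end{document}
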